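# Necessary and sufficient geometric criteria for asymptotic dependence in any dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In geometric extremes, tail dependence is read from the limit set of a scaled sample cloud. Lee and Wadsworth (2025) proved that a "pointy" limit set gives asymptotic dependence in a piecewise smooth bivariate truncated gamma model, and they bounded the tail dependence coefficient. We replace their sufficient condition by a necessary and sufficient one, valid for any group of variables in any dimension. When the margins have gamma-type tails, it needs no smoothness and no assumption on the angular distribution. We compute the tail copula exactly and characterize when it exists. We then drop the truncated gamma model and consider all distributions with standard exponential margins whose radial excesses are no heavier than gamma. Among Lipschitz gauge functions, we identify exactly those that force asymptotic dependence, those that force asymptotic independence, and those that allow both.

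## 1 Introduction

Extrapolation into a joint tail depends on whether the variables can take their largest values together. Let $\mathbf X=(X_1,\dots,X_d)$ have marginal distribution functions $F_j$, continuous in the upper tail. For $I\subseteq\{1,\dots,d\}$ with $|I|\ge2$, set
$$\chi_I(u)=\frac{\mathsf P\{F_j(X_j)>u\text{ for all }j\in I\}}{1-u}.$$
The group $\mathbf X_I$ is asymptotically dependent (AD) if $\liminf_{u\to1}\chi_I(u)>0$, and asymptotically independent (AI) if $\chi_I(u)\to0$. When the limit exists it is the tail dependence coefficient $\chi_I$. We omit the subscript when $I=\{1,\dots,d\}$.

The geometric approach describes a light-tailed distribution by the limiting shape $G$ of its sample clouds (Davis et al., 1988; Kinoshita and Resnick, 1991). Nolde (2014) and Nolde and Wadsworth (2022) recovered several dependence measures from $G$, and Wadsworth and Campbell (2024) based inference on a truncated gamma model for the radius. A blunt limit set, which misses the corner $\mathbf 1=(1,\dots,1)$, gives AI (Balkema and Nolde, 2010). Contact between $G$ and the faces of the unit cube is used to identify groups of joint extremes (Papastathopoulos and Wadsworth, 2026), but contact alone does not give AD.

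Lee and Wadsworth (2025), henceforth LW, studied this gap for $d=2$ under the truncated gamma model. Their Proposition 1 assumes three piecewise derivatives for the gauge function and two for an angular weight. It shows that a pointy limit set gives AD, with $\chi$ between two explicit bounds.

In this work we strengthen that result in three ways.

1. We give a necessary and sufficient condition for AD, for every $d$ and $I$ (Proposition 1). It becomes a simple geometric test for convex and for piecewise-linear gauge functions (Proposition 4).
2. We replace the bounds by the exact tail copula, and prove that the conditions for its existence are also necessary (Proposition 2). For $d=2$ this gives a closed form for $\chi$ and the converse of the result of LW (Proposition 3).
3. We replace the truncated gamma model by a one-sided inequality for the radial excesses. The criteria then apply to the underlying distribution on exponential margins, and not only to a model for it. For Lipschitz gauge functions we determine completely what the limit set implies about the dependence class (Propositions 5 and 6).

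Section 2 fixes the notation and the model. Section 3 treats the truncated gamma model, Section 4 treats the wider class, and Section 5 concludes. The proofs are in the Appendix.

## 2 Background

### 2.1 Limit sets and gauge functions

Throughout, $g$ is a continuous function on $[0,\infty)^d$, homogeneous of order one, such that $G=\{g\le1\}$ has coordinatewise supremum $\mathbf 1$. Hence $g(\mathbf x)\ge\max_jx_j$. If $\mathbf X$ has a density $f$ with
$$-t^{-1}\log f(t\mathbf x)\to g(\mathbf x),\qquad t\to\infty,\tag{2.1}$$
then samples of size $n$, divided by $\log n$, converge onto $G$ (Nolde and Wadsworth, 2022).

Write $\partial G=\{g=1\}$, and define the contact sets
$$G_I=\{\mathbf x\in G:x_j=1\text{ for all }j\in I\}.$$
Each $G_j=G_{\{j\}}$ is nonempty. We call $G$ *blunt for $I$* if $G_I=\emptyset$.

For $d=2$, put $k(q)=g(1,q)$, $\tilde k(q)=g(q,1)$, $D=\{k=1\}$ and $\tilde D=\{\tilde k=1\}$. LW call $G$ *pointy* if $g(1,1)=1$, the sets $D$ and $\tilde D$ are finite, and the one-sided derivatives of $k$ on $D$ and of $\tilde k$ on $\tilde D$ are nonzero.

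We use $\|\cdot\|$ for the maximum norm, and $a\asymp b$ means that $a/b$ lies between two positive constants. Operations and inequalities on vectors are componentwise.

### 2.2 Model assumptions

Let $R=\sum_jX_j>0$ and $\mathbf W=\mathbf X/R$. The model of Wadsworth and Campbell (2024) is
$$R\mid[\mathbf W=\mathbf w,\ R>r_\tau(\mathbf w)]\sim\text{truncGamma}(\lambda,g(\mathbf w)),\tag{2.2}$$
with shape $\lambda>0$ and rate $g(\mathbf w)$. The threshold $r_\tau$ is the conditional $\tau$-quantile, assumed bounded. The law of $\mathbf W$ is arbitrary.

It is convenient to use $T=g(\mathbf X)$ and $\mathbf V=\mathbf X/T\in\partial G$. Under (2.2) there are $t_0$ and a finite measure $\nu$ such that
$$\mathsf P(T\in dt,\mathbf V\in d\mathbf v)=t^{\lambda-1}e^{-t}\,dt\,\nu(d\mathbf v),\qquad t>t_0.$$
Let $\mu$ be the image of $t^{d-1}dt\,\nu(d\mathbf v)$ on $(0,\infty)\times\partial G$ under $(t,\mathbf v)\mapsto t\mathbf v$. Then $\mu$ is homogeneous of order $d$, and on $\{g>t_0\}$,
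$$\mathsf P(\mathbf X\in d\mathbf x)=\psi(g(\mathbf x))\,\mu(d\mathbf x),\qquad\psi(t)=t^{\lambda-d}e^{-t}.\tag{2.3}$$
If $\mathbf W$ has a density $f_W$, then $\mu$ has the density
$$b(\mathbf x)=\frac{(1-\tau)f_W(\mathbf w)\,g(\mathbf w)^d}{\Gamma(\lambda,r_\tau(\mathbf w)g(\mathbf w))},\qquad\mathbf w=\mathbf x\Big/\sum_jx_j,$$
where $\Gamma(\lambda,\cdot)$ is the upper incomplete gamma function. Thus $b\asymp f_W$. For $d=2$, the function called $b(q)$ by LW is a constant multiple of $k(q)^{\lambda-2}b(1,q)$.

## 3 Tail dependence under the truncated gamma model

Besides LW, the closest work is that of Balkema and Nolde (2012) on homothetic densities, which in our setting means constant $b$. They obtain AD from local and global conditions on $G-\mathbf 1$. We take from their work the ideas of magnifying the corner of $G$ and of treating such a density as a scale mixture. Engelke et al. (2019, Propositions 2 and 9) compute $\chi$ for bivariate random scale constructions with identically distributed components, including those built on symmetric norms with a pointy unit sphere. Leonelli and Gamerman (2026, Proposition 3) obtain exact tail decay, and AD at the boundary, for a particular family of gauge functions with exponential radial excesses.

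Model (2.2) is in force throughout this section.

### 3.1 A necessary and sufficient condition

**Definition 1.** The *cap* of depth $s>0$ is $H_I(s)=\{\mathbf x\in G:x_j>1-s\text{ for all }j\in I\}$. Put $m_I(s)=\mu(H_I(s))$, $m_j=m_{\{j\}}$, and
$$Q_I(s)=\frac{m_I(s)}{\max_{j\in I}m_j(s)}.$$

If $f_W\asymp1$, then $m_I(s)$ is comparable to the volume of the cap, so the order of $Q_I$ depends only on $G$.

**Assumption 1.** At least one of the following holds.

- (i) $m_I(s)>0$ for all $s>0$, and $m_I(2s)=O(m_I(s))$ as $s\to0$.
- (ii) For each $j\in I$ there is $\beta_j\in\mathbb R$ with $\mathsf P(X_j>t)\asymp t^{\beta_j}e^{-t}$ as $t\to\infty$.

Case (ii) includes exponential margins, and asks nothing further of $g$ or of the angular law.

**Proposition 1.** *Under Assumption 1, $\mathbf X_I$ is AD if and only if $\liminf_{s\to0}Q_I(s)>0$. If $Q_I(s)\to0$, then $\mathbf X_I$ is AI. In case (ii), the converse of the last statement also holds.*

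The proof is in Section A.1.2. The main point is that the margins are not assumed to have comparable tails. Their quantiles may drift apart, and we show that any unbounded drift destroys AD.

### 3.2 The exact tail dependence coefficient

**Assumption 2.** We have $g(\mathbf 1)=1$. In a neighborhood of $\mathbf 1$, the function $g$ is Lipschitz and $\mu$ has a density $b$, which is continuous and positive at $\mathbf 1$.

This restricts neither $g$ nor the angular law away from the diagonal. The *tail copula* is
$$\Lambda(\mathbf p)=\lim_{\epsilon\to0}\epsilon^{-1}\mathsf P\{1-F_j(X_j)<\epsilon p_j,\ j=1,\dots,d\},\qquad\mathbf p\in(0,\infty)^d,$$
so that $\chi=\Lambda(\mathbf 1)$.

**Proposition 2.** *Under Assumption 2, $\mathbf X$ is AD if and only if $m_j(s)=O(s^d)$ for every $j$. Moreover, the following are equivalent.*

- *(a) The tail copula exists and $\Lambda(\mathbf 1)>0$.*
- *(b) For every $\mathbf z\in\mathbb R^d$ and every $j$, the following limits exist and are finite:*
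$$h(\mathbf z)=\lim_{s\downarrow0}\frac{g(\mathbf 1+s\mathbf z)-1}{s},\qquad c_j=\lim_{s\downarrow0}\frac{d!\,m_j(s)}{b(\mathbf 1)s^d}.$$

*In that case every $c_j$ is positive, and*
$$\Lambda(\mathbf p)=\int_{\mathbf z>\log(\mathbf c/\mathbf p)}e^{-h(\mathbf z)}\,d\mathbf z.\tag{3.1}$$

The proof is in Section A.1.3. That (b) implies (a) is in the spirit of Balkema and Nolde (2012). The converse says that a nonzero tail copula forces $G$ to have a tangent cone at $\mathbf 1$.

**Proposition 3.** *Let $d=2$ and let $g$ be Lipschitz near $\mathbf 1$. Suppose that $k$ and $\tilde k$ have finite one-sided derivatives on $D$ and $\tilde D$, respectively, and that $b$ is continuous off the origin with $b(\mathbf 1)>0$.*

*(a) If $G$ is pointy, put $\alpha=-k'(1^-)$, $\tilde\alpha=-\tilde k'(1^-)$ and*
$$c_1=\sum_{q\in D}\sum_\pm\frac{b(1,q)}{b(\mathbf 1)|k'(q^\pm)|},\qquad c_2=\sum_{q\in\tilde D}\sum_\pm\frac{b(q,1)}{b(\mathbf 1)|\tilde k'(q^\pm)|},$$
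*omitting left derivatives at $0$. Label the coordinates so that $c_1\ge c_2$. Then*
$$\chi=\frac1{c_1}\left\{\frac1{1+\alpha}+\frac1{1+\tilde\alpha}+\frac{1-(c_2/c_1)^\alpha}{\alpha(1+\alpha)}\right\}.\tag{3.2}$$

*(b) If $G$ is not pointy and $b>0$ on $G_1\cup G_2$, then $\chi=0$.*

The proof is in Section A.1.4.

**Remark 1.** The hypotheses follow from Assumptions 1 and 2 of LW together with $b(\mathbf 1)>0$, which their lower bound needs in order to be positive. With $N=(1+\alpha)^{-1}+(1+\tilde\alpha)^{-1}$, their bounds are $N/c_1$ and $N/c_2$. These are the integrals of $e^{-h}$ over $\{\mathbf z>\mathbf 1\log c_1\}$ and $\{\mathbf z>\mathbf 1\log c_2\}$. By (3.1), both bounds are strict unless they coincide.

**Example 1.** Take $g(x,y)=\max\{x+(x-y)/2,\ y+4(y-x)\}$ and $b$ continuous and positive. Then $c_1=11/5$ and $c_2=11/12$. The bounds of LW are approximately $0.394$ and $0.945$, while (3.2) gives $\chi\approx0.609$.

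**Example 2.** Take $b$ constant and $k(q)=\tilde k(q)=1+(1-q)\{2+\sin\log(1-q)\}$ on $[0,1)$. Then $g$ is Lipschitz and $g(x,y)\ge\max(x,y)+|x-y|$, so $m_j(s)=O(s^2)$ and the pair is AD. It has no tail copula, because $k'(1^-)$ does not exist.

### 3.3 Convex and piecewise-linear gauge functions

The additive mixtures of LW are convex, and the models of Campbell and Wadsworth (2024) are piecewise linear. In both classes, every group of variables can be classified from $G$ alone.

**Proposition 4.** *Suppose that $f_W\asymp1$.*

- *(a) If $G$ is convex, then $\mathbf X_I$ is AD if and only if there is $C<\infty$ such that $1-x_i\le C(1-x_j)$ for all $\mathbf x\in G$ and $i,j\in I$.*
- *(b) If $G$ is a finite union of convex polytopes with nonempty interiors, then $\mathbf X_I$ is AD if and only if $G_I\neq\emptyset$ and $\dim G_I=\max_{j\in I}\dim G_j$.*

*In both cases, $\mathbf X_I$ is AI whenever it is not AD.*

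The proof is in Section A.1.5. The condition in (a) involves only the projection of $G$ onto the coordinates in $I$. Without convexity, the projection is not enough.

**Example 3.** Let $d=3$ and $g(\mathbf x)=\min\{\max(x_1+x_2,x_3),\ 2\max_jx_j-\min_jx_j\}$. The projection of $G$ onto the first two coordinates is the pointy set of LW's Example 2 with $\gamma=1/2$. However, $G_{\{1,2\}}=\{\mathbf 1\}$, while $G_1$ contains the segment $\{(1,0,z):0\le z\le1\}$. So $(X_1,X_2)$ is AI.

## 4 Tail dependence beyond the truncated gamma model

As LW point out, the margins of model (2.2) need not agree with the exponential margins of the data. We now work with the underlying distribution and no longer assume (2.2).

### 4.1 Asymptotic dependence for a tapered limit set

Let $S_{\mathbf v}(t)=\mathsf P(T>t\mid\mathbf V=\mathbf v)$.

**Assumption 3.** There are $K\ge1$, $\kappa\ge0$ and $t_0>0$ such that, for almost every value $\mathbf v$ of $\mathbf V$,
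$$S_{\mathbf v}(t')\le K(t'/t)^\kappa e^{-(t'-t)}S_{\mathbf v}(t),\qquad t'\ge t\ge t_0.$$

This says that radial excesses are no heavier than those of some gamma law with rate $g(\mathbf w)$. It holds with $\kappa=d-1+\beta$ for any density $f=\ell e^{-g}$ such that, for some $\beta\ge0$,
$$\ell(\eta\mathbf x)\le K\eta^\beta\ell(\mathbf x),\qquad\eta\ge1,\ g(\mathbf x)\ge t_0.\tag{4.1}$$
To see this, note that $S_{\mathbf v}(t')$ is proportional to $\int_{t'}^\infty y^{d-1}\ell(y\mathbf v)e^{-y}dy$. Shift the variable by $t'-t$, and use $(y+t'-t)/y\le t'/t$ for $y\ge t$. The same shift shows that (2.2) satisfies Assumption 3 with $K=1$ and $\kappa=(\lambda-1)_+$, for every angular law.

**Example 4.** The bivariate logistic distribution with parameter $\gamma=1/\theta\in(0,1)$ and exponential margins has density
$$e^{-x-y}e^{A+B-E}(AB)^{\theta-1}E^{1-2\theta}(E+\theta-1),$$
where $A=-\log(1-e^{-x})$, $B=-\log(1-e^{-y})$ and $E=(A^\theta+B^\theta)^{1/\theta}$. Its gauge function is $\max(x,y)+(\theta-1)|x-y|$. For $x\ge\max(y,1)$ we have $A\asymp e^{-x}$ and $B\le E\le A+B\le2B$. This gives $\ell(x,y)\asymp\{1+\log^+(1/y)\}^{1-\theta}$, so (4.1) holds for every $\beta>0$.

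**Definition 2.** For $s\in(0,1)$, let
$$\rho_I(s)=\min_{1\le j\le d}\ \max\Big\{1-\min_{i\in I}v_i:\ \mathbf v\in\partial G,\ v_j\ge1-s\Big\}.$$
The limit set is *tapered for $I$* if $\rho_I(s)=O(s)$ as $s\to0$.

For $d=2$, it is enough that $D=\{1\}$ and $k'(1^-)<0$, whatever happens along the other edge. Indeed, $k(q)\ge1+c(1-q)$ then holds on $[0,1]$ for some $c>0$. In particular, every convex pointy set is tapered.

**Proposition 5.** *Suppose that Assumption 3 holds and that $\mathsf P(X_j>t)\sim ce^{-t}$ for all $j$, with a common $c>0$. If $C\ge1$ and $\rho_I(s)\le Cs$ for all small $s$, then*
$$\liminf_{u\to1}\chi_I(u)\ge(2K)^{-3}(4C)^{-\kappa}.$$
*If $\rho_I(s)\le Cs$ holds only along a sequence $s\to0$, the same bound holds for the upper limit.*

The proof is in Section A.2.1. It uses no density and no regularity of $g$ beyond continuity.

**Remark 2.** Consider (2.2) with $\lambda=2$, constant $b$ and the logistic gauge function. Then $K=\kappa=1$ and $C=1/(1-\gamma)$, and (3.2) gives $\chi=2/(1+C)$. So for $\kappa=1$ the order $C^{-\kappa}$ cannot be improved.

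**Example 5.** Let $g(x,y)=\max(2x-y,\,y)$. The limit set contains the whole top edge of the unit square, so it is not pointy, but it is tapered. Model (2.2) with continuous positive $b$ is AI by Proposition 3. Yet every distribution with exponential margins that satisfies Assumption 3 is AD. Thus the marginal discrepancy noted by LW can change the dependence class.

### 4.2 Classification of limit sets

Let $\mathcal P(g)$ be the class of distributions that have standard exponential margins, have a density satisfying (2.1), and satisfy Assumption 3.

**Proposition 6.** *Let $g$ be Lipschitz. Then $\mathcal P(g)$ is nonempty, and the following hold.*

- *(a) $\mathbf X_I$ is AD for every member of $\mathcal P(g)$ if and only if $G$ is tapered for $I$.*
- *(b) $\mathbf X_I$ is AI for some member if and only if $\rho_I(s)/s\to\infty$.*
- *(c) $\mathbf X_I$ is AI for every member if $G$ is blunt for $I$. Otherwise it is AD for some member.*

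*In each existence statement, the member can be chosen with $f_W\asymp1$.*

The proof is in Section A.2.3.

**Remark 3.** The pointy set of LW's Example 2 contains $(1,0)$ and $(0,1)$, so $\rho(s)=1$. It is therefore the limit set of an AI member of $\mathcal P(g)$ with bounded angular density. Outside the exact gamma form, the property that forces AD is tapering rather than pointiness.

The next example shows that Assumption 3 cannot simply be omitted.

**Example 6.** Let $g(x,y)=n+\alpha|x-y|$, where $n=\max(x,y)$ and $\alpha>0$. This limit set is tapered. Let $a$ be any nondecreasing 1-Lipschitz function with $a(0)=1$ and $a(t)\to\infty$, and take
$$f(x,y)\propto a(n)^{-1}\exp\{-n-\alpha(|x-y|-a(n))_+\}.$$
Integrating in the coordinates $(n,|x-y|)$ gives $\mathsf P(\max_jX_j>t)\asymp e^{-t}$ and $\mathsf P(\min_jX_j>t)=O(e^{-t}/a(t))$. By symmetry, each marginal tail is of order $e^{-t}$. Lemma 2 in the Appendix then gives an AI density comparable to $f$, with standard exponential margins. Up to constants, its ratio to $e^{-g}$ lies between $1/a(n)$ and $e^{\alpha a(n)}$, and $a$ may grow arbitrarily slowly.

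## 5 Conclusion

Under the truncated gamma model and Assumption 1, asymptotic dependence holds exactly when the corner of the limit set carries a fixed share of each marginal cap. Under Assumption 2, the tail copula is determined by the tangent cone and $d$ marginal constants. On exponential margins, a one-sided radial bound is enough for a tapered limit set to force asymptotic dependence, and among Lipschitz gauge functions no other shape does so.

The densities built for Proposition 6 have exact exponential margins and a prescribed gauge function. Their radial laws are gamma only up to a factor of polynomial variation, so they give only a partial answer to the question of LW about matching margins.

## A Appendix

Write $\bar F_I(t)=\mathsf P(\min_{j\in I}X_j>t)$ and $\bar F_j=1-F_j$. For $u$ near $1$, let $t_j$ solve $\bar F_j(t_j)=1-u$, and put $t_-=\min_{j\in I}t_j$ and $t_+=\max_{j\in I}t_j$. As in LW,
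$$\frac{\bar F_I(t_+)}{\max_{j\in I}\bar F_j(t_+)}\le\chi_I(u)\le\frac{\bar F_I(t_-)}{\min_{j\in I}\bar F_j(t_-)},\tag{A.1}$$
because both denominators equal $1-u$.

### A.1 Lemmas and proofs for Section 3

#### A.1.1 Tail probabilities in terms of caps

We use Karamata's Tauberian theorem in the following form (Bingham et al., 1987, Theorem 1.7.1′). Let $U\ge0$ be nondecreasing on $(0,\infty)$, with $\hat U(t)=\int_0^\infty U(y/t)e^{-y}dy$ finite for $t>0$, and let $c>0$. Then $U(s)\sim cs^d/d!$ as $s\to0$ if and only if $\hat U(t)\sim ct^{-d}$ as $t\to\infty$.

Put $\phi(t)=t^\lambda e^{-t}$ and
$$\zeta(y)=-y^d\psi'(y)=\phi(y)\{1+(d-\lambda)/y\}.$$
Increase $t_0$ so that $t_0\ge1$ and $1/2\le\zeta/\phi\le2$ on $[t_0,\infty)$. Insert $\psi(g(\mathbf x))=-\int_{g(\mathbf x)}^\infty\psi'(y)dy$ into (2.3). Fubini's theorem and the homogeneity of $\mu$ give, for Borel sets $B\subseteq\{g>t_0\}$,
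$$\mathsf P(\mathbf X\in B)=\int_{t_0}^\infty\mu(G\cap y^{-1}B)\,\zeta(y)\,dy.\tag{A.2}$$
In particular, for every nonempty index set $J$ and $t\ge t_0$,
$$\bar F_J(t)=\int_0^\infty m_J\Big(\frac y{t+y}\Big)\zeta(t+y)\,dy.\tag{A.3}$$

We assume from now on that $m_j(s)>0$ for all $s>0$ and $j\in I$. This is immediate under Assumption 1(i), and follows from (A.3) under Assumption 1(ii). It also holds if $b$ is positive near a point of each $G_j$, since continuity of $g$ makes $G$ the closure of its interior.

The function $\bar F_j(t)=\int\Gamma(\lambda,t/v_j)\,\nu(d\mathbf v)$ is then continuous and strictly decreasing on $[t_0,\infty)$. Hence $t_-$ and $t_+$ are continuous in $u$, and each takes all large values as $u\to1$.

**Lemma 1.** *Let $j\in I$.*

- *(a) For each $M\ge1$ there is $\delta_M>0$ such that $\bar F_J(t+M)\ge\delta_M\phi(t)m_J(M/t)$ for all nonempty $J$ and all large $t$.*
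- *(b) With $U_j(s)=(1+s)^\lambda m_j(s/(1+s))$, we have $\bar F_j(t)\sim\phi(t)\hat U_j(t)$.*
- *(c) If $\bar F_j(t)\asymp t^\beta e^{-t}$, then $m_j(s)\asymp s^{\lambda-\beta}$ as $s\to0$.*
- *(d) If $G$ is blunt for $I$, then $\mathbf X_I$ is AI.*

*Proof.* (a) Apply (A.3) at $t+M$ and keep only $y\in[2M,2M+1]$. For $t\ge3M+1$ we have $y/(t+M+y)\ge M/t$. Also $\zeta(t+M+y)\ge\frac12e^{-3M-1}\phi(t)$.

(b) In (A.3), $\zeta(t+y)=\phi(t)(1+y/t)^\lambda e^{-y}\{1+O(1/t)\}$ uniformly in $y\ge0$.

(c) By (b), $\hat U_j(t)\asymp t^{\beta-\lambda}$. Since $U_j$ is nondecreasing, splitting the integral at $y=1$ and at $y=M$ gives
$$e^{-1}U_j(1/t)\le\hat U_j(t)\le U_j(M/t)+2e^{-M/2}\hat U_j(t/2).$$
For a large fixed $M$, the last term is at most $\hat U_j(t)/2$ for all large $t$. So $U_j(s)\asymp s^{\lambda-\beta}$, and the same holds for $m_j$.

(d) By compactness, there is $\delta>0$ with $\min_{i\in I}v_i\le1/(1+\delta)$ on $\partial G$. Hence $\bar F_I(t)\le\mathsf P\{T>(1+\delta)t\}=e^{-(1+\delta)t+o(t)}$. By (A.3), $\bar F_j(t)\ge m_j(s)\int_{t/(1-s)}^\infty\zeta(y)dy$ for every $s\in(0,1)$, so $\bar F_j(t)\ge e^{-t+o(t)}$. Now apply (A.1). ∎

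#### A.1.2 Proof for Proposition 1

Suppose first that $\liminf Q_I>0$. The cap masses are nondecreasing and bounded, so there is $c>0$ with $m_I(s)\ge c\,m_j(s)$ for all $s>0$ and $j\in I$. By (A.3), $\bar F_I\ge c\bar F_j$ on $[t_0,\infty)$. Then (A.1) gives $\chi_I(u)\ge c$ for $u$ near $1$.

For the other direction, we use constants $C_0$ and $N_0$ such that
$$m_I(ys)\le C_0y^{N_0}m_j(s),\qquad y\ge1,\ s>0,\ j\in I.\tag{A.4}$$
In case (i), the bound $m_I(2s)\le C_0m_I(s)$ extends to all $s>0$, because $m_I$ is positive, nondecreasing and bounded. Iterating it and using $m_I\le m_j$ gives (A.4). In case (ii), each $m_j$ satisfies such a bound by Lemma 1(c), and $m_I(ys)\le m_j(ys)$.

Let $t=t_-$, $\Delta=t_+-t_-$ and $B=\{\mathbf x:x_j>t_j,\ j\in I\}$. The set $G\cap(t+y)^{-1}B$ is empty for $y\le\Delta$, and is contained in $H_I(y/t)$ for $y>\Delta$. By (A.2),
$$\chi_I(u)\le\frac{2\phi(t)}{1-u}\int_\Delta^\infty m_I(y/t)(1+y)^\lambda e^{-y}\,dy.$$
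Fix $M\ge1$, take $u$ close to $1$, and split the integral at $M$.

By Lemma 1(a), $1-u=\min_{j\in I}\bar F_j(t)\ge\delta_1\phi(t)\min_{j\in I}m_j(1/t)$. So by (A.4), the range $y>M$ contributes at most
$$\varepsilon(M)=\frac{2C_0}{\delta_1}\int_M^\infty(1+y)^{N_0+\lambda}e^{-y}\,dy,$$
which tends to zero as $M\to\infty$.

The range $y\le M$ is present only if $\Delta\le M$. In that case $t_j\le t+M$ for all $j\in I$, so
$$1-u\ge\max_{j\in I}\bar F_j(t+M)\ge\delta_M\phi(t)\max_{j\in I}m_j(M/t).$$
On this range $m_I(y/t)\le m_I(M/t)$. Hence, for a constant $C_M$,
$$\chi_I(u)\le\varepsilon(M)+C_MQ_I(M/t_-).\tag{A.5}$$

If $Q_I\to0$, letting $u\to1$ and then $M\to\infty$ gives AI. If $\mathbf X_I$ is AD, choose $M$ with $\varepsilon(M)<\liminf\chi_I(u)$. Since $t_-$ takes all large values, (A.5) gives $\liminf Q_I>0$.

Finally, in case (ii), Lemma 1(c) gives $\bar F_j(t)\asymp\phi(t)m_j(1/t)$. By Lemma 1(a) and (A.1), $\chi_I(u)\ge c\,Q_I(1/t_+)$ for some $c>0$. So AI implies $Q_I\to0$. ∎

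#### A.1.3 Proof for Proposition 2

Here $I=\{1,\dots,d\}$. Choose $\delta\in(0,1)$ such that $g$ is $L$-Lipschitz and $b\asymp1$ on $\{\|\mathbf x-\mathbf 1\|\le\delta\}$.

*Step 1: the criterion for AD.* The cap $H_I(s)$ lies in a cube of side $s$. For small $s$, it contains the open cube with center $(1-s/2)\mathbf 1$ and radius $s/(2L+2)$. Hence $m_I(s)\asymp s^d$ and Assumption 1(i) holds. The first assertion follows from Proposition 1.

Since $m_j\ge m_I$, each of (a) and (b) implies $m_j(s)\asymp s^d$ for all $j$. We assume this from now on.

*Step 2: the margins.* We have $\hat U_j(t)\asymp t^{-d}$, so $\bar F_j\asymp\psi$ by Lemma 1(b). Put $\epsilon_t=b(\mathbf 1)\psi(t)$, and define $\mathbf a(t)$ by
$$\bar F_j(t+a_j(t))=\epsilon_t.$$
Then $\mathbf a(t)$ is bounded as $t\to\infty$.

As a Laplace–Stieltjes transform, $\hat U_j$ is convex and decreasing. Therefore $|\hat U_j'(t)|\le2\hat U_j(t/2)/t=O(\hat U_j(t)/t)$. It follows that $\bar F_j(t+y)/\bar F_j(t)\to e^{-y}$ locally uniformly in $y$. By monotonicity, the level at which $\bar F_j$ equals $p_j\epsilon_t$ is $t+a_j(t)-\log p_j+o(1)$.

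It also follows that $a_j(t)\to\log c_j$ if and only if $\hat U_j(t)\sim c_jb(\mathbf 1)t^{-d}$. By Karamata's theorem, for $c_j\in(0,\infty)$,
$$a_j(t)\to\log c_j\iff m_j(s)\sim c_jb(\mathbf 1)s^d/d!.\tag{A.6}$$

*Step 3: subsequential limits.* Put $h_t(\mathbf z)=g(t\mathbf 1+\mathbf z)-t$. This function is $L$-Lipschitz on $\{\|\mathbf z\|\le\delta t\}$, and
$$h_t(\mathbf 0)=0,\qquad h_t(\mathbf z)\ge\max_jz_j.\tag{A.7}$$
By the Arzelà–Ascoli theorem, every sequence $t\to\infty$ has a subsequence along which $h_t\to h$ locally uniformly and $\mathbf a(t)\to\mathbf a$. The limit $h$ is continuous and satisfies (A.7). We claim that, along such a subsequence,
$$\epsilon_t^{-1}\mathsf P\{\bar F_j(X_j)<\epsilon_tp_j\text{ for all }j\}\to\int_{\mathbf z>\mathbf a-\log\mathbf p}e^{-h(\mathbf z)}\,d\mathbf z.\tag{A.8}$$

By Step 2, the event is $\{\mathbf X-t\mathbf 1>\mathbf a-\log\mathbf p+o(1)\}$. The part with $\max_jX_j>(1+\delta)t$ has probability at most $\mathsf P\{T>(1+\delta)t\}=o(\epsilon_t)$. On the remaining part, $\mathbf X-t\mathbf 1$ has density
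$$\epsilon_t\,\frac{b(\mathbf 1+\mathbf z/t)}{b(\mathbf 1)}\,g(\mathbf 1+\mathbf z/t)^{\lambda-d}e^{-h_t(\mathbf z)}.$$
After division by $\epsilon_t$, this tends to $e^{-h(\mathbf z)}$ and is bounded by a multiple of $\exp(-\max_jz_j)$. That bound is integrable on every upper orthant, so dominated convergence proves (A.8).

*Step 4: (b) implies (a).* Under (b), $h_t\to h$, and $\mathbf a(t)\to\log\mathbf c$ by (A.6). So (A.8) holds as $t\to\infty$ without passing to a subsequence. Since $\epsilon_t$ takes all small positive values, we obtain (a) and (3.1).

*Step 5: (a) implies (b).* Let $(h,\mathbf a)$ and $(h^*,\mathbf a^*)$ be two subsequential limits. By (A.8), the continuous functions $e^{-h(\cdot+\mathbf a)}$ and $e^{-h^*(\cdot+\mathbf a^*)}$ have the same finite integral $\Lambda(\mathbf p)$ over every orthant $\{\mathbf z>-\log\mathbf p\}$. Hence
$$h(\mathbf z+\mathbf a)=h^*(\mathbf z+\mathbf a^*)\quad\text{for all }\mathbf z.$$
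Taking $\mathbf z=-\mathbf a^*$ and using (A.7) gives
$$\max_j(a_j-a_j^*)\le h(\mathbf a-\mathbf a^*)=h^*(\mathbf 0)=0.$$
So $\mathbf a\le\mathbf a^*$. By symmetry $\mathbf a=\mathbf a^*$, and then $h=h^*$.

Thus both $h_t$ and $\mathbf a(t)$ converge. Since $h_t(\mathbf z)=t\{g(\mathbf 1+\mathbf z/t)-1\}$, the first limit in (b) exists. The second exists by (A.6). ∎

#### A.1.4 Proof for Proposition 3

In the coordinates $(x,xq)$,
$$m_1(s)=\frac12\int_0^\infty b(1,q)\{k(q)^{-2}-(1-s)^2\}_+\,dq.$$
Since $k$ is continuous and $k(q)\ge q$, the integrand vanishes outside any given neighborhood of $D$ once $s$ is small.

Fix $q_0\in D$ and one side of it, and let $\omega$ be the absolute value of the derivative of $k$ on that side. Substitute $q=q_0\pm sy$. Then
$$(2s)^{-1}\{k(q)^{-2}-(1-s)^2\}_+\to(1-\omega y)_+,$$
and the left side is at most $1$.

- If $\omega>0$, then on a small one-sided neighborhood of $q_0$ the integrand is supported in a bounded range of $y$. By dominated convergence, this side contributes $b(1,q_0)/(2\omega)$ to the limit of $m_1(s)/s^2$.
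- If $\omega=0$ and $b(1,q_0)>0$, Fatou's lemma gives $m_1(s)/s^2\to\infty$.

The same statements hold for $m_2$.

(b) If $g(\mathbf 1)>1$, apply Lemma 1(d). Suppose that $g(\mathbf 1)=1$. If $D$ or $\tilde D$ is infinite, then a one-sided derivative vanishes at an accumulation point. So whenever $G$ is not pointy, some one-sided derivative vanishes at a contact point, and $\max_jm_j(s)/s^2\to\infty$. Since $m_{\{1,2\}}(s)\asymp s^2$, Proposition 1 gives AI.

(a) By the computation above, the limits $c_1$ and $c_2$ of Proposition 2 are as stated. By homogeneity,
$$h(\mathbf z)=\begin{cases}z_1+\alpha(z_1-z_2),&z_1\ge z_2,\\ z_2+\tilde\alpha(z_2-z_1),&z_1\le z_2.\end{cases}$$
Let $\Delta=\log(c_1/c_2)\ge0$. In (3.1) with $\mathbf p=\mathbf 1$, integrate first along each line $z_1-z_2=y$. Since $h(\mathbf z+t\mathbf 1)=h(\mathbf z)+t$, the result is the value of $e^{-h}$ where the line enters the orthant. It enters at $z_1=\log c_1$ if $y\le\Delta$, and at $z_2=\log c_2$ otherwise. Thus
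$$\chi=\frac1{c_1}\int_{-\infty}^0e^{(1+\tilde\alpha)y}dy+\frac1{c_1}\int_0^\Delta e^{-\alpha y}dy+\frac1{c_2}\int_\Delta^\infty e^{-(1+\alpha)y}dy,$$
which equals (3.2). ∎

#### A.1.5 Proof for Proposition 4

The cap masses are comparable to the cap volumes. If $G_I=\emptyset$, then $\mathbf X_I$ is AI by Lemma 1(d). The condition in (a) then fails, since it would imply $G_j\subseteq G_I$ for $j\in I$. We may therefore fix a point $\mathbf e\in G_I$.

(a) The homothety with center $\mathbf e$ and ratio $1/2$ maps $H_I(2s)$ into $H_I(s)$. So Assumption 1(i) holds. If the stated condition holds, then $H_j(s)\subseteq H_I(Cs)$ for $j\in I$. Hence $\liminf Q_I>0$, and $\mathbf X_I$ is AD.

Suppose that the condition fails, and fix $M\ge2$. There are $\mathbf x\in G$ and $i,j\in I$ with $1-x_i>M(1-x_j)$. For every small $s$, the segment from $\mathbf e$ to $\mathbf x$ contains a point $\mathbf y$ with $1-y_i=Ms$ and $1-y_j<s$. By convexity, the sets
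$$(1-n/M)H_I(s)+(n/M)\mathbf y,\qquad n=0,\dots,\lfloor M/2\rfloor,$$
lie in $H_j(s)$. They are disjoint, because points $\mathbf z$ of the $n$th set satisfy $ns\le1-z_i<(n+1)s$. Each has volume at least $2^{-d}\operatorname{vol}H_I(s)$. Therefore $\operatorname{vol}H_j(s)\ge2^{-d-1}M\operatorname{vol}H_I(s)$ for all small $s$. As $M$ is arbitrary, $Q_I\to0$, and $\mathbf X_I$ is AI.

(b) Let $P$ be one of the polytopes and let $J$ be a nonempty index set. Since $P\subseteq[0,1]^d$, the set $P_J=P\cap G_J$ is a face of $P$. If it is empty, then $P\cap H_J(s)$ is empty for small $s$.

Otherwise, $\sum_{j\in J}(1-x_j)$ is bounded below by a positive constant on the vertices outside $P_J$. Writing a point as a convex combination of vertices shows that $P\cap H_J(s)$ lies within distance $O(s)$ of $P_J$. It also contains $(1-s/2)P_J+(s/2)B$, where $B$ is a fixed ball in $P$. So its volume is of order $s^{d-\dim P_J}$.

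Taking the union over the polytopes gives $m_J(s)\asymp s^{d-\dim G_J}$ whenever $G_J\ne\emptyset$. Hence Assumption 1(i) holds, and $Q_I(s)\asymp s^{\max_{j\in I}\dim G_j-\dim G_I}$. Proposition 1 completes the proof. ∎

### A.2 Lemmas and proofs for Section 4

#### A.2.1 Proof for Proposition 5

Define $M$ by $e^{M/2}=2^{\kappa+1}K$. Let $x$ be large and such that $\rho_I(M/x)\le CM/x$. Choose $j$ attaining the minimum in $\rho_I(M/x)$, and let $B$ be the event $\{V_j\ge1-M/x\}$.

On the complement of $B$ we have $x/V_j>x+M$. Assumption 3, applied at the levels $x/(2V_j)$ and $x/V_j$, gives
$$\mathsf P(X_j>x,B^c)=\mathsf E[S_{\mathbf V}(x/V_j);B^c]\le K2^\kappa e^{-(x+M)/2}\,\mathsf E[S_{\mathbf V}(x/(2V_j))]=\tfrac12e^{-x/2}\bar F_j(x/2).$$
Since $T\ge X_j$, the assumption on the margins yields
$$\mathsf P(T>x,B)\ge\{c/2+o(1)\}e^{-x}.$$

Now put $t=x/C-M$. On $B$ we have $\min_{i\in I}V_i\ge1-CM/x=t/(t+M)$. Apply Assumption 3 again, at the levels $t+M$ and $x=C(t+M)$. This gives
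$$\bar F_I(t)\ge\mathsf P(T>t+M,B)\ge K^{-1}C^{-\kappa}e^{x-t-M}\,\mathsf P(T>x,B)\ge\frac{c+o(1)}{(2K)^3(4C)^\kappa}\,e^{-t}.$$
Under the first hypothesis this holds for all large $t$, and under the second it holds along a sequence $t\to\infty$. Both conclusions follow from the lower bound in (A.1). ∎

#### A.2.2 Standardizing the margins

**Lemma 2.** *Let $\mathbf X$ have a positive density $f$ on $[0,\infty)^d$ with $\log f$ Lipschitz. Suppose that $\bar F_j(t)\asymp e^{-t}$ on $[0,\infty)$ for all $j$. Then the vector with components $-\log\bar F_j(X_j)$ has standard exponential margins and a density $\tilde f\asymp f$.*

*Proof.* The marginal densities $f_j$ also have Lipschitz logarithms. So for each fixed $M>0$, we have $f_j(t)\asymp\bar F_j(t)-\bar F_j(t+M)$. For large $M$ this difference is of order $e^{-t}$, and hence $f_j(t)\asymp e^{-t}$.

The map $\xi_j=-\log\bar F_j$ is therefore a $C^1$ bijection of $[0,\infty)$, with $\xi_j'\asymp1$ and $\xi_j(t)-t$ bounded. With $x_j=\xi_j^{-1}(y_j)$, the new density is $\tilde f(\mathbf y)=f(\mathbf x)/\prod_j\xi_j'(x_j)$. Since $\|\mathbf x-\mathbf y\|$ is bounded, this is comparable to $f(\mathbf y)$. ∎

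#### A.2.3 Proof for Proposition 6

Proposition 5 gives the "if" part of (a) and the "only if" part of (b).

Assumption 3 implies $\mathsf P(T>t)=O(t^\kappa e^{-t})$. If $G$ is blunt for $I$, then for some $\delta>0$ we have $\bar F_I(t)\le\mathsf P\{T>(1+\delta)t\}=o(e^{-t})$. This proves the first part of (c).

The remaining statements come from one construction. Below, $C$ denotes constants that depend only on $g$ and $d$.

*Step 1: the density.* For $n\ge1$ and $1\le j\le d$, let $\mathbf v^{n,j}\in\partial G$ attain the inner maximum in Definition 2 at $s=2^{-n}$. Thus
$$v_j^{n,j}\ge1-2^{-n},\qquad\min_{i\in I}v_i^{n,j}\le1-\rho_I(2^{-n}).\tag{A.9}$$
Put $\omega_n(y)=\min\{(1+y)/2^n,\ 2^n/(1+y)\}$, so that $1/2\le\sum_n\omega_n(y)\le4$ for $y\ge0$. Define
$$\ell(\mathbf x)=\sum_{n,j}\frac{\omega_n(g(\mathbf x))}{(1+\|\mathbf x-g(\mathbf x)\mathbf v^{n,j}\|)^d},\qquad f\propto\ell e^{-g}.$$
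The logarithms of the summands have a common Lipschitz constant, so $\log f$ is Lipschitz. Termwise comparison gives
$$\tfrac12(1+g)^{-d}\le\ell\le C,\qquad\eta^{-d-1}\ell(\mathbf x)\le\ell(\eta\mathbf x)\le\eta\,\ell(\mathbf x)\quad(\eta\ge1).\tag{A.10}$$
Hence every density comparable to $f$ satisfies (2.1) and (4.1), and has $f_W\asymp1$.

*Step 2: the margins.* Write $\mathbf x=y\mathbf v$ with $\mathbf v\in\partial G$. Then $d\mathbf x=y^{d-1}dy\,\sigma(d\mathbf v)$, where $\sigma$ is the image of $g(\mathbf w)^{-d}d\mathbf w$ under $\mathbf w\mapsto\mathbf w/g(\mathbf w)$. This map from the simplex onto $\partial G$ is bi-Lipschitz. So a ball of radius $r\le1$ centered on $\partial G$ has $\sigma$-measure of order $r^{d-1}$.

Fix $\mathbf v^*\in\partial G$, $y>0$ and $r\ge0$. The shell $2^i\le1+y\|\mathbf v-\mathbf v^*\|<2^{i+1}$ has measure at most $C(2^i/y)^{d-1}$. Summing over the shells with $2^{i+1}>1+yr$ gives
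$$y^{d-1}\int_{\|\mathbf v-\mathbf v^*\|\ge r}\frac{\sigma(d\mathbf v)}{(1+y\|\mathbf v-\mathbf v^*\|)^d}\le\frac C{1+yr}.\tag{A.11}$$
With $r=0$, this shows that $\bar F_j(t)\le\mathsf P(T>t)\le Ce^{-t}$.

For the lower bound, let $t\ge5$ and choose $n$ with $2^{n-1}\le t<2^n$. Consider the points $y\mathbf v$ with $y\in[t+4,t+5]$ and $\|\mathbf v-\mathbf v^{n,j}\|\le1/t$. By (A.9), they satisfy $yv_j\ge(t+4)(1-2/t)>t$. Their volume is bounded away from zero, and $\ell\ge3^{-d-1}$ on them. Hence $\bar F_j(t)\asymp e^{-t}$.

By Lemma 2 and Step 1, there is a member of $\mathcal P(g)$ with density $\tilde f\asymp f$. For this member,
$$\chi_I(1-e^{-t})\asymp e^t\bar F_I(t),\tag{A.12}$$
where $\bar F_I$ is computed under $f$.

*Step 3: the joint tail.* Let $t\ge1$, and let $s\in(0,1)$ be such that $\rho=\rho_I(s)>0$. The event $\{\min_{i\in I}X_i>t\}$ requires $y>t$.

The terms of $\ell$ with $2^{-n}<s$ have $\sum_n\omega_n(y)\le2s(1+y)$. By (A.11), they contribute at most $Cst\,e^{-t}$ to $\bar F_I(t)$.

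For the other terms, $\min_{i\in I}v_i^{n,j}\le1-\rho$, by (A.9) and the monotonicity of $\rho_I$. We split the directions into two sets.

- If $\|\mathbf v-\mathbf v^{n,j}\|<\rho/2$, the event requires $y>t(1+\rho/2)$. By (A.11) with $r=0$, these directions contribute at most $Ce^{-t}e^{-t\rho/2}$ in total.
- By (A.11) with $r=\rho/2$, the remaining directions contribute at most $Ce^{-t}/(1+t\rho/2)$.

Altogether,
$$e^t\bar F_I(t)\le C\left\{st+\frac1{t\rho_I(s)}\right\}.\tag{A.13}$$

Suppose that $G$ is not tapered for $I$. Then $\rho_I(s)/s\to\infty$ along a sequence $s\to0$. Take $t=\{s\rho_I(s)\}^{-1/2}$, which tends to infinity because $\rho_I\le1$. The right side of (A.13) becomes $2C\{s/\rho_I(s)\}^{1/2}\to0$. By (A.12), $\liminf\chi_I(u)=0$. This completes (a).

Suppose that $\rho_I(s)/s\to\infty$ as $s\to0$. Taking $s=\varepsilon/t$ in (A.13) gives $\limsup_{t\to\infty}e^t\bar F_I(t)\le C\varepsilon$ for every $\varepsilon>0$. So the member is AI, which completes (b).

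*Step 4: an AD member.* Suppose that $G_I$ contains a point $\mathbf e$. Add to $\ell$ the terms with $j=0$ and $\mathbf v^{n,0}=\mathbf e$ for all $n$. Steps 1 and 2 are unchanged apart from constants. Applied at $\mathbf v^{n,0}$, the lower bound in Step 2 holds for all coordinates in $I$ at once, so $\bar F_I(t)\asymp e^{-t}$. By (A.12), the resulting member of $\mathcal P(g)$ is AD. This completes (c). ∎
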